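\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\hex}{\textsc{hex}}
\newcommand{\naf}{\mathop{\mathit{not}}}
\newcommand{\facts}{\mathit{facts}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\tp}{\mathit{top}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\leanparagraph}[1]{\smallskip\noindent\textbf{#1.}}

\title{Choosing Inconsistency Reasons in Split Answer Set Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Answer set programs, and \hex-programs in particular, are often evaluated in separate units. When a checking unit rejects an input produced by a guessing unit, \emph{trans-unit propagation} computes an \emph{inconsistency reason} and passes it back as a constraint. One conflict can have exponentially many reasons, and we ask how well one can choose among them. We consider ground programs with two units and $n$ interface atoms for which $k$ well-chosen reasons suffice. We count the constraints learned, under the worst order of guesses, by a strategy that does not see the guessing unit.

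Deterministic strategies that ignore earlier conflicts, such as picking a smallest reason, need $2^{\Omega(n)}$ constraints already for $k=1$. A strategy that favors reasons which also explain earlier conflicts needs at most $2n(n+1)k$. We prove a matching lower bound $\Omega(kn^2)$ for all deterministic strategies and $2\log n\le k\le 2^{n/8}$. For normal programs, a randomized strategy meets the upper bound in expected polynomial time with a $\Sigma^P_2$ oracle. With an NP oracle, polynomial-time strategies achieve $O(n^k)$ for each fixed $k\ge2$, but not $O(n^{k-\varepsilon})$ unless the polynomial hierarchy collapses. For disjunctive programs the same holds one level higher. With three units, no deterministic strategy that sees only its own unit has a polynomial guarantee.
\end{abstract}

\section{Introduction}

Answer Set Programming (ASP) represents a search problem by a nonmonotonic logic program whose answer sets are the solutions~\cite{GL91}. \hex-programs add external atoms, through which a program can consult other sources of computation. Since such atoms can make grounding expensive, a \hex-program is usually split into \emph{units} that are evaluated one after another~\cite{framework}. In the simplest case, a guessing unit proposes candidates and a checking unit accepts or rejects each of them.

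A drawback of splitting is that many candidates may be rejected for the same cause. Redl~\cite{Redl} addressed this with \emph{trans-unit propagation}. After a rejection, an \emph{inconsistency handler} computes an \emph{inconsistency reason (IR)}, i.e., sets of present and absent input facts that force the checking unit to be inconsistent. The IR is added to the guessing unit as a constraint. His experiments show speedups that can be exponential.

The method is correct whichever IR the handler returns, but the number of evaluations of the checking unit depends on this choice. We therefore ask \textbf{how close a handler can come to the smallest set of IRs that would have been sufficient}. The handler has to decide without knowing which candidates will come next. Let $n$ be the number of atoms passed between the two units, and suppose that $k$ IRs suffice.

Our first answer concerns the \textbf{information} available to the handler. For deterministic handlers of unrestricted running time, the best possible ratio between learned and necessary constraints is $\Theta(n^2)$. A polynomial ratio requires the handler to take earlier conflicts into account. No amount of effort spent on minimizing the current IR can replace this.

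Our second answer concerns \textbf{computation}. For normal programs, an NP oracle suffices to verify an IR and to make it subset-minimal. Unless the polynomial hierarchy collapses, it does not suffice to choose IRs well. For fixed $k$, the optimal exponent of $n$ in the number of learned constraints is then exactly $k$ for polynomial-time handlers with an NP oracle, while it is at most $2$ for randomized ones with a $\Sigma^P_2$ oracle.

The complexity results of~\cite{Redl} concern a single IR. Polynomial bounds for similar loops in verification assume that the target formula is monotone or nearly so~\cite{FSSW}, and we make no such assumption. Our two upper bounds adapt known techniques from online set cover~\cite{Alon} and from DNF learning~\cite{BS,HKSS}. The main technical contributions are the two lower bounds which match them. The paper proceeds as follows.

\begin{itemize}
\item Section~\ref{sec:prelim} fixes the notation for programs and IRs.
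\item Section~\ref{sec:model} defines the cost of a handler and shows that memoryless handlers can be exponentially worse than the optimum.
\item Section~\ref{sec:info} presents a handler of cost at most $2n(n+1)k$. It then shows that this is optimal for deterministic handlers, up to a constant factor, whenever $2\log n\le k\le2^{n/8}$.
\item Section~\ref{sec:complexity} determines the exponent achievable in polynomial time with an oracle for the checking unit's own complexity class, assuming that the polynomial hierarchy does not collapse.
\item Section~\ref{sec:three} shows that the guarantee does not extend to three units with local deterministic handlers.
\item Section~\ref{sec:related} discusses related work and Section~\ref{sec:conclusion} concludes.
\item All proofs are given in Appendix~\ref{sec:proofs}.
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

We assume familiarity with the answer set semantics and follow the notation of~\cite{Redl}. All programs are finite and ground, and logarithms are to base~$2$.

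\leanparagraph{Programs}
We write $H(P)$ for the set of head atoms of a program $P$, and $\facts(F)=\{a\leftarrow{}\mid a\in F\}$. A program is \emph{inconsistent} if it has no answer set, and \emph{ordinary} if it has no external atoms. It has \emph{level~$1$} if it is ordinary and normal, where constraints are allowed. It has \emph{level~$2$} if it is a possibly disjunctive \hex-program whose external atoms can be evaluated in polynomial time.

Consistency of programs of level $\ell$ is $\Sigma^P_\ell$-complete~\cite{EG,FPL}. The usual hardness reductions, applied to formulas with free variables, give the following.

\begin{fact}
\label{fact:encoding}
Let $\chi$ be a Boolean circuit with free inputs $D$, whose other inputs are bound by a prefix of type $\exists$ (for $\ell=1$) or $\exists\forall$ (for $\ell=2$). One can construct in polynomial time an ordinary program $C$ of level $\ell$ with $H(C)\cap D=\emptyset$ such that, for all $F\subseteq D$, the program $C\cup\facts(F)$ is consistent iff $\chi$ is true under $F$.
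\end{fact}

\leanparagraph{Inconsistency Reasons}
Let $C$ be a program and $D$ a set of atoms with $H(C)\cap D=\emptyset$. We say that $C$ \emph{rejects} an \emph{input} $F\subseteq D$ if $C\cup\facts(F)$ is inconsistent, and that it \emph{accepts} $F$ otherwise. A \emph{cube} is a pair $R=(R^+,R^-)$ of disjoint subsets of $D$. We let $\tp(R)=D\setminus R^-$, and say that $R$ \emph{covers} $F$ if $R^+\subseteq F\subseteq\tp(R)$. For $S\subseteq D$, the cube $\dn S=(\emptyset,D\setminus S)$ covers exactly the subsets of $S$.

\begin{definition}[Inconsistency Reason~\cite{Redl}]
An \emph{IR} of $C$ wrt.\ $D$ is a cube that covers only rejected inputs.
\end{definition}

In particular, $\tp(R)$ is rejected for every IR $R$. For programs of level $\ell$, deciding whether a cube is an IR is in $\Pi^P_\ell$~\cite{Redl}. The constraint associated with $R$ is $c_R={}\leftarrow R^+,\{\naf a\mid a\in R^-\}$.

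\section{Measuring the Quality of Inconsistency Handlers}
\label{sec:model}

We first formalize the choice which a handler makes. We then show that it cannot be made well by looking at the current conflict alone.

\subsection{Formalizing the Choice of Reasons}

A \emph{two-unit program} $(G,C,D)$ consists of a guessing unit $G$, a checking unit $C$ and an \emph{interface} $D$ of $n\ge1$ atoms with $H(C)\cap D=\emptyset$. The units share no atoms outside $D$, counting also the atoms read by external atoms. Its level is that of $C$.

The \emph{candidates} are the sets $I\cap D$ for the answer sets $I$ of $G$. The program is inconsistent if $C$ rejects all candidates. Adding $c_R$ to $G$ removes exactly the candidates covered by $R$.

\begin{definition}[Handler, Run, Cost]
A \emph{handler} $h$ maps $C$, $D$ and a sequence $F_1,\ldots,F_t$ of rejected inputs to an IR that covers $F_t$. A \emph{run} of $h$ on $(G,C,D)$ is a sequence $(F_1,R_1),\ldots,(F_T,R_T)$ in which
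\begin{enumerate}
\item[(i)] each \emph{conflict} $F_t$ is a rejected candidate not covered by $R_1,\ldots,R_{t-1}$, and
\item[(ii)] $R_t=h(C,D,F_1,\ldots,F_t)$.
\end{enumerate}
The \emph{cost} of $h$ on $(G,C,D)$ is the maximum length $T$ of a run. The \emph{optimum} $\opt$ is the least number of IRs that together cover all rejected candidates.
\end{definition}

As in~\cite{Redl}, the handler does not see $G$, and it has no control over the order in which the solver for $G$ finds candidates. To enumerate all answer sets, or to show that there is none, at least $\opt$ constraints must be learned. A handler that was told an optimal cover would need no more. For an inconsistent program, $\opt$ is the least number of clauses in a CNF over $D$ that holds for all accepted inputs and for no candidate, i.e., the size of a smallest CNF interpolant.

Handlers are deterministic unless stated otherwise. A randomized handler has \emph{cost at most $B$} on a program if the run has length at most $B$ with probability at least $3/4$, for every way of choosing the conflicts based on the earlier answers. Running times are per call, and are expected times for randomized handlers.

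Returning several IRs per call cannot reduce the number of constraints, since a handler may hold back each of them until a conflict needs it. All our lower bounds use inconsistent programs, so they also apply if only one answer set is wanted.

Two kinds of units will be used repeatedly. For distinct inputs $F_1,\ldots,F_T$, the \emph{listing program}
\[
\{s_t\leftarrow\{\naf s_j\mid j\ne t\}\mid 1\le t\le T\}\cup\{a\leftarrow s_t\mid 1\le t\le T,\ a\in F_t\}
\]
is a normal guessing unit with exactly these candidates. For a family $\mathcal B$ of disjoint nonempty subsets of $D$, called \emph{blocks}, the \emph{block program}
\[
C_{\mathcal B}=\{\mathit{ok}\leftarrow B\mid B\in\mathcal B\}\cup\{\leftarrow\naf\mathit{ok}\}
\]
is a checking unit which rejects exactly the inputs that include no block.

\begin{example}
\label{ex:pairs}
Let the blocks be $\{p_0^0,p_0^1\}$ and $\{p_1^0,p_1^1\}$, and let $G$ guess any subset of $\{p_0^1,p_1^1\}$. The subset-minimal IRs are the four cubes $\dn\{p_0^a,p_1^b\}$ with $a,b\in\{0,1\}$. Suppose the handler returns such an IR and prefers superscript $0$ where it has a choice. On the conflicts $\emptyset$, $\{p_0^1\}$, $\{p_1^1\}$, $\{p_0^1,p_1^1\}$ it learns all four IRs. The last one alone covers every candidate, so $\opt=1$.
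\end{example}

\subsection{Restrictions of Memoryless Handlers}

A handler is \emph{memoryless} if its answer depends only on $C$, $D$ and the current conflict. The algorithm specified in~\cite{Redl} starts from the initial nogoods for each input, so with fixed heuristics it is memoryless. So is any fixed method for computing a subset-minimal IR or an IR with the fewest atoms. The effect in Example~\ref{ex:pairs} cannot be avoided by better tie-breaking.

\begin{proposition}
\label{prop:memoryless}
For every memoryless handler and every even $n$, there is an inconsistent normal two-unit program of size $O(n)$, with $n$ interface atoms and $\opt=1$, on which the handler has cost at least $\lfloor(8/7)^{n/4}\rfloor$.
\end{proposition}

\section{Optimal Use of Earlier Conflicts}
\label{sec:info}

We now determine what can be achieved if the handler remembers its conflicts.

\subsection{An Activity-Based Handler}

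The \emph{activity} $a_t(R)$ of an IR $R$ is the number of conflicts among $F_1,\ldots,F_t$ which $R$ covers. It is defined for all IRs, whether or not they have been learned.

\begin{definition}[Activity Handler]
On conflict $F_{t+1}$, the \emph{activity handler} draws one of the IRs $R$ that cover $F_{t+1}$, with probability proportional to $(1+\frac1{2n})^{a_t(R)}$.
\end{definition}

Intuitively, a useful IR that is passed over keeps covering new conflicts, and its weight grows geometrically. The growth is slow enough that an input is very likely to be excluded before the IRs covering it become heavy. Thus no IR can cover many conflicts. This is the multiplicative weights method of Alon et al.~\cite{Alon}, whose theorem on online set cover already yields the order $O(n^2)$. The present form gives an explicit constant and needs only one sample per conflict.

\begin{proposition}
\label{prop:activity}
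On every two-unit program, the activity handler has cost at most $2n(n+1)\cdot\opt$. For programs of level $\ell$ it runs in expected polynomial time with a $\Sigma^P_{\ell+1}$ oracle. There is also a deterministic handler, of unrestricted running time, with the same bound on the cost.
\end{proposition}

The proof only uses that later conflicts avoid the chosen IRs. Hence each chosen IR may be made subset-minimal before its constraint is added.

\subsection{A Matching Lower Bound}

If $\opt=1$, then $n+1$ conflicts suffice (see Proposition~\ref{prop:hull} below). One might thus hope for a linear ratio in general. The next result shows that the quadratic ratio is necessary, even for block programs.

\begin{proposition}
\label{prop:lower}
Let $h$ be a deterministic handler, $n\ge224$ and $k\ge1$. There are inconsistent normal two-unit programs of size polynomial in $n$ and $k$, with $n$ interface atoms and $\opt\le k$, on which $h$ has cost
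\begin{enumerate}
\item[(i)] at least $2^{-13}\,kn^2$, provided that $2\log n\le k\le2^{n/8}$; and
\item[(ii)] at least $2^{-7}\,n^{2-1/k}$, for any $k$.
\end{enumerate}
\end{proposition}

We construct a run in $m=\Theta(n)$ \emph{phases} $0,\ldots,m-1$. A first device makes half of the relevant IRs useless after each phase. It follows Korman's product construction for online set cover~\cite{Korman}.

Let $D$ contain \emph{prefix pairs} $\{p_i^0,p_i^1\}$ for $0\le i<m$, and suppose that no rejected input includes such a pair. All conflicts of phase $i$ include a \emph{prefix} $\pi_i$, where $\pi_0=\emptyset$ and $\pi_{i+1}$ extends $\pi_i$ by one atom of pair $i$. Let $\mathcal L_i$ be the set of IRs $R$ returned up to the end of phase $i$ with $\pi_i\subseteq\tp(R)$. An atom of pair $i$ is \emph{good} if it lies in $\tp(R)$ for at most half of the $R\in\mathcal L_i$.

\begin{lemma}
\label{lem:prefix}
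Every prefix pair has a good atom. If $|\mathcal L_i|\ge B$ for all $i$, and the prefix is extended by a good atom after $q$ of the phases, then the run has length at least $qB/2$.
\end{lemma}

It remains to force $\Omega(kn)$ relevant IRs in every phase, while $k$ IRs cover all phases at once. To this end, each phase is divided into $2^d=\Theta(k)$ cases such that no IR helps with two cases of one phase. Naming a case takes $d$ bits. Fresh bits for each phase would leave room for only $O(n/d)$ phases, so we let the phases share their bits along a tree.

Consider the forest whose leaves are the phases, and in which the ancestor of phase $i$ at height $j$ is the node $(j,\lfloor i/2^j\rfloor)$, for $1\le j\le d$. It has at most $m+d$ inner nodes. The checking unit is the block program with the following blocks:
\begin{itemize}
\item the $m$ prefix pairs;
\item an \emph{address pair} $\{x_v^0,x_v^1\}$ for each inner node $v$; and
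\item one block $L$ of $m$ \emph{labels}.
\end{itemize}
An \emph{address} of phase $i$ consists of one atom from the pair of each of the $d$ ancestors of $i$.

\begin{example}
For $m=4$ and $d=2$ there is a root $v$ with children $u$ (above phases $0,1$) and $u'$ (above phases $2,3$). The addresses of phase $0$ are the sets $\{x_v^a,x_u^b\}$, and those of phase $3$ are the sets $\{x_v^a,x_{u'}^b\}$. An IR has to use the same value at $v$ in both phases, but it can choose the values at $u$ and $u'$ independently.
\end{example}

For every IR $R$, some label is missing from $\tp(R)$. For a given phase $i$ and address $\alpha$, we can thus evade the learned IRs by adding one missing label for each of them. We do so until $m/4$ IRs have been spent on this address, and call the resulting set of labels $Z_{i,\alpha}$. The handler controls these sets. The key point is that few IRs suffice in hindsight, whatever the sets are.

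\begin{lemma}
\label{lem:cover}
For each phase $i$ and each address $\alpha$ of $i$, let $Z_{i,\alpha}\subseteq L$ with $|Z_{i,\alpha}|\le m/4$. Then there are at most $4\cdot2^d+\log m$ sets of address atoms and labels, none of which includes a block, such that each $\alpha\cup Z_{i,\alpha}$ is a subset of one of them.
\end{lemma}

Covering the addresses first and then attaching random labels would give a bound of order $2^d(d+\log m)$. The proof avoids the extra factor by drawing the labels first and distributing them down the tree according to need.

\section{Computational Complexity of Choosing Reasons}
\label{sec:complexity}

The activity handler uses a $\Sigma^P_{\ell+1}$ oracle, whereas a solver for programs of level $\ell$ provides only a $\Sigma^P_\ell$ oracle. In this section we analyze what the weaker oracle allows.

\subsection{A Handler Based on Hulls}

The \emph{hull} of a nonempty set $X$ of inputs is the cube $(\bigcap X,\,D\setminus\bigcup X)$. It covers $X$, and every cube that covers $X$ covers all inputs which the hull covers. If $\opt=1$, then the hull of all conflicts so far is an IR. For a larger optimum we take hulls of groups of conflicts that agree on a few atoms, adapting the learning algorithm of Blum and Singh~\cite{BS} (see also~\cite{HKSS}).

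\begin{definition}[Hull Handler]
The handler $h_k$ maintains sets $X_1,\ldots,X_k$ of conflicts, which are initially empty. On conflict $F$ it performs the following steps for $j=1,\ldots,k$ in turn.
\begin{enumerate}
\item Add $F$ to $X_j$.
\item For each cube $E$ with exactly $k-j$ atoms that covers $F$, form the hull of those members of $X_j$ which $E$ covers. If this hull is an IR, return it and stop.
\end{enumerate}
If no IR has been found, it returns $(F,D\setminus F)$.
\end{definition}

\begin{proposition}
\label{prop:hull}
For fixed $k\ge1$, the handler $h_k$ runs in polynomial time with a $\Sigma^P_\ell$ oracle on programs of level $\ell$. If $\opt\le k$, its cost is at most $(n+1)(2n+1)^{k-1}$.
\end{proposition}

\subsection{Optimality of the Exponent}

Compared with Proposition~\ref{prop:activity}, the optimum has moved into the exponent. Under the usual assumptions this is unavoidable.

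\begin{proposition}
\label{prop:hard}
Fix $\ell\in\{1,2\}$, $k\ge2$ and $0<\varepsilon<1$. Suppose that a possibly randomized handler for programs of level $\ell$ runs in polynomial time with a $\Sigma^P_\ell$ oracle. Suppose further that on all inconsistent ordinary two-unit programs of level $\ell$ with $\opt\le k$,
\begin{enumerate}
\item[(i)] it has cost $O(n^{k-\varepsilon})$; or
\item[(ii)] it has cost $O(n^{k-1-\varepsilon})$, where it receives $G$ as an additional argument.
\end{enumerate}
Then $\Sigma^P_{\ell+1}\subseteq\mathrm{BPP}^{\Sigma^P_\ell}$, and the polynomial hierarchy collapses.
\end{proposition}

By (ii), even reading the whole program does not give such a handler a cost polynomial in $n$ and $\opt$, unless the hierarchy collapses.

The idea is to hide the good IRs behind a $\Sigma^P_{\ell+1}$ problem. Each potential witness $y$ defines a coloring of $m$ interface atoms, and each candidate contains $k-1$ of these atoms. A candidate thus avoids one of $k$ fixed colors. The checking unit shall reject every input that avoids a color of a correct witness. Then $k$ IRs suffice if a witness exists. If none exists, it shall reject only small inputs, so that many IRs are needed.

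The obstacle is that a unit of level $\ell$ cannot search for a witness. It can only test polynomially many. We therefore need colorings for which even a small set of atoms avoiding a color yields a short list containing $y$.

\begin{lemma}
\label{lem:decode}
Fix $r\ge1$. Given $g,m\ge1$, let $\theta=(rg+1)^{2r}+4$. In randomized time polynomial in $g$ and $m$, one can construct matrices $V_1,\ldots,V_m\in\FF^{r\times g}$ and a circuit $\Lambda$ mapping subsets of $\{1,\ldots,m\}$ to lists of vectors in $\FF^g$, such that the following holds with probability at least $7/8$. For all $Z$ with $|Z|\ge\theta$, all $y\in\FF^g$ and all $c\in\FF^r$,
\[
V_iy\ne c\ \text{ for all } i\in Z\qquad\text{implies}\qquad y\in\Lambda(Z).
\]
\end{lemma}

Importantly, $\theta$ does not depend on $m$, which is what yields the exact exponent. Table~\ref{tab:summary} collects the results for two units.

\begin{table}[t]
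\centering\small
\begin{tabular}{|l|l|c|}
\hline
Handler & Worst-case cost if $\opt\le k$ & Prop.\\
\hline\hline
Deterministic, memoryless & $2^{\Omega(n)}$ already for $k=1$ & \ref{prop:memoryless}\\
Deterministic, any running time & $\Theta(kn^2)$ for $2\log n\le k\le2^{n/8}$ & \ref{prop:activity}, \ref{prop:lower}\\
Randomized polynomial time, $\Sigma^P_{\ell+1}$ oracle & $O(kn^2)$ & \ref{prop:activity}\\
Polynomial time, $\Sigma^P_\ell$ oracle & $O(n^k)$, not $O(n^{k-\varepsilon})$, for fixed $k\ge2$ & \ref{prop:hull}, \ref{prop:hard}\\
\hline
\end{tabular}
\caption{Two-unit programs of level $\ell$. The last lower bound assumes that the polynomial hierarchy does not collapse.}
\label{tab:summary}
\end{table}

\section{Programs with Three Units}
\label{sec:three}

Consider a chain $u_1,u_2,u_3$ with an interface $D_1$ between $u_1$ and $u_2$, and an interface $D_2$ between $u_2$ and $u_3$. Each unit is evaluated on the inputs that its predecessor produces. If $u_3$ rejects an input, an IR wrt.\ $D_2$ is added to $u_2$. If $u_2$, together with its learned constraints, rejects an input, an IR of this extended unit wrt.\ $D_1$ is added to $u_1$. As before, the handler for $u_3$ sees only $u_3$, $D_2$ and its own conflicts.

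Now the choice made at $u_3$ determines which IRs exist at $u_2$. Two IRs of $u_3$ may agree on all inputs that ever occur and still differ in this respect, so that remembering conflicts does not help.

\begin{proposition}
\label{prop:three}
Let $m\ge1$ and fix a deterministic handler for $u_3$, which may even return several IRs per call. There is an inconsistent normal three-unit program of size $O(m)$ which can be refuted by learning two constraints, but for which at least $2^{m-1}$ constraints are learned with this handler, whichever IRs are chosen for $u_2$.
\end{proposition}

Proposition~\ref{prop:activity} still applies to a longer chain if all units behind a given interface are treated as one checking unit.

\section{Discussion and Related Work}
\label{sec:related}

\leanparagraph{Related work on inconsistency reasons}
IRs, handlers and trans-unit propagation are due to Redl~\cite{Redl}, who classified the complexity of verifying an IR, of verifying its minimality, and of deciding whether one exists. The last problem is closely related to super-coherence~\cite{AFW}. To our knowledge, the number of learned IRs has not been compared with the optimum before.

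\leanparagraph{Related work on interpolation and modular solving}
The loop of Section~\ref{sec:model} also underlies the computation of interpolants by generalizing models~\cite{CIM}. Feldman et al.~\cite{FSSW} proved polynomial bounds for invariant inference based on this loop and on an extension of it. They assume a monotone or almost monotone DNF invariant that satisfies a boundary condition. Proposition~\ref{prop:hard} indicates that some assumption is needed for interpolants if only a SAT oracle is available.

Govind V K et al.\ use earlier lemmas to guide generalization heuristically~\cite{guidance}, and give examples in which one-directional modular solving misses a short interpolant~\cite{specsms}. Singh et al.~\cite{proofdoors} show that chains of small CNF interpolants, under further structural conditions, yield short runs of a solver that makes nondeterministic choices. In contrast, our handlers have to make their choices themselves.

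\leanparagraph{Related work on online set cover}
A handler solves an online set cover problem with at most $2^n$ elements and $3^n$ sets. For $N$ elements and $M$ sets, Alon et al.~\cite{Alon} achieve the ratio $O(\log M\log N)$, and our proof of Proposition~\ref{prop:activity} uses a variant of their potential function. They also prove a deterministic lower bound which is smaller by a factor $\log\log M+\log\log N$. Levin~\cite{Levin}, following Doron-Arad and Naor~\cite{DN}, recently extended this bound to randomized algorithms, using a variant of Korman's product~\cite{Korman}.

These lower bounds use set systems designed for the purpose, whereas our sets must be the IRs of a program over $n$ atoms. This restriction matters: for cubes, an optimum of one always allows cost $n+1$. Moreover, even a lossless transfer of the cited bounds would give only $\Omega(n^2/\log n)$. Lemma~\ref{lem:cover} is what avoids the logarithmic loss.

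\leanparagraph{Related work on learning and minimizing DNF}
The hull handler is an online form of the method of Blum and Singh~\cite{BS}, which Hellerstein et al.~\cite{HKSS} developed into an algorithm with equivalence queries. Colorings have been used to prove hardness for $k$-term DNF since Pitt and Valiant~\cite{PV}. Such NP-hardness results concern explicitly listed examples and say nothing about handlers that have an NP oracle.

The idea of recovering a short list of potential witnesses from a set of variables, in order to prove $\Sigma^P_2$-hardness of approximation, goes back to Umans' use of dispersers~\cite{Umans}. Lemma~\ref{lem:decode} combines the linearization of disequations, as used by Friedl et al.~\cite{FIMSS}, with the Goldreich--Levin algorithm~\cite{GoLe,KM}.

\section{Conclusion and Outlook}
\label{sec:conclusion}

\leanparagraph{Summary}
We have studied which inconsistency reason trans-unit propagation should learn. For two units and deterministic handlers that do not see the guessing unit, the best ratio to the optimum is $\Theta(n^2)$, and it is exponential if earlier conflicts are ignored. Unless the polynomial hierarchy collapses, a polynomial ratio cannot be achieved in polynomial time with the oracle that suffices for minimizing a single reason. An oracle one level higher achieves it with randomization.

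\leanparagraph{Outlook}
Two questions about handlers of unrestricted running time remain open. For fixed $k\ge2$, the optimal deterministic cost lies between $\Omega(n^{2-1/k})$ and $O(n^2)$. Also, Proposition~\ref{prop:lower} does not exclude that a randomized handler has ratio $o(n^2)$. On the practical side, our bounds concern the worst case and we have not implemented the handlers. It would be interesting to test whether an inexpensive approximation of the activity rule improves existing \hex{} solvers.

\appendix
\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:memoryless}]
Let $m=n/2$, and let $C$ be the block program with blocks $\{p_i^0,p_i^1\}$ for $0\le i<m$. For $\sigma\in\{0,1\}^m$ let $S_\sigma=\{p_i^{\sigma_i}\mid 0\le i<m\}$, and let $G_\sigma$ guess an arbitrary subset of $S_\sigma$. The IR $\dn S_\sigma$ covers all candidates, so $\opt=1$. Write $h(F)$ for the answer of the handler on $F$, which does not depend on $\sigma$.

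Draw $\sigma$ uniformly, and then draw two independent uniform subsets $F,F'$ of $S_\sigma$. Condition on $F$ and consider the $e(F)$ pairs that are disjoint from $F$. On these pairs the bits $\sigma_i$ are still independent and uniform. Each such pair has an atom outside $\tp(h(F))$, and $F'$ contains this atom with probability $1/4$, independently for different pairs. Hence
\[
\Pr[h(F)\text{ covers }F']\le\E\,(3/4)^{e(F)}=(7/8)^m .
\]

Now draw $T=\lfloor(8/7)^{m/2}\rfloor$ independent uniform subsets $F_1,\ldots,F_T$ of $S_\sigma$. The probability that $h(F_s)$ covers $F_t$ for some $s<t$ is at most $\binom T2(7/8)^m<1/2$. Thus for some $\sigma$ there is a run of length $T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:activity}]
Let $\eta=1/(2n)$ and $w_t(R)=2^{-n}(1+\eta)^{a_t(R)}$. For a rejected input $F$, let $W_t(F)$ be the sum of $w_t(R)$ over all IRs $R$ that cover $F$. At least one and at most $2^n$ IRs cover $F$, so $0<W_0(F)\le1$. Let $U_t$ be the set of rejected inputs not covered by $R_1,\ldots,R_t$, and put
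\[
\Phi_t=\sum_{F\in U_t}e^{\,n(W_t(F)-2)} .
\]
Then $\Phi_0\le(2/e)^n<1$.

\emph{One step.} Suppose that $\Phi_t<1$. Then $W_t(F)<2$ for all $F\in U_t$, in particular for $F=F_{t+1}$. For $F\in U_t$, let $p(F)$ be the probability that the IR drawn for $F_{t+1}$ covers $F$. The IRs that cover both $F$ and $F_{t+1}$ have total weight $p(F)W_t(F_{t+1})$. Therefore
\[
W_{t+1}(F)-W_t(F)=\eta\,p(F)\,W_t(F_{t+1})\le p(F)/n ,
\]
whichever IR is drawn. Since $(1-p)e^p\le1$, the expectation over this draw satisfies
\begin{equation}
\label{eq:potential}
\E\,\Phi_{t+1}\le\sum_{F\in U_t}(1-p(F))\,e^{p(F)}\,e^{\,n(W_t(F)-2)}\le\Phi_t .
\end{equation}

\emph{Length of the run.} Suppose that $\Phi_t<1$ throughout a run. If an IR $R$ covers $F_{t+1}$, then $w_t(R)\le W_t(F_{t+1})<2$, i.e., $(1+\eta)^{a_t(R)}<2^{n+1}$. As $(1+\eta)^{2n}\ge2$, this gives $a_t(R)<2n(n+1)$. Hence every IR covers at most $2n(n+1)$ conflicts. An optimal cover covers all conflicts, so the run has length at most $2n(n+1)\cdot\opt$.

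\emph{The two handlers.} The deterministic handler returns, among the IRs covering $F_{t+1}$, one that minimizes $\Phi_{t+1}$. By~\eqref{eq:potential} it maintains $\Phi_t<1$.

For the activity handler, stop the process when the run ends or $\Phi_t\ge1$. By~\eqref{eq:potential} the stopped process is a nonnegative supermartingale, and it has at most $2^n$ steps. By Markov's inequality it reaches a value of at least $1$ with probability at most $(2/e)^n$, which is below $1/4$ for $n\ge5$. For $n\le4$ the bound is trivial, since $2^n\le2n(n+1)$ and there are no conflicts if $\opt=0$.

\emph{Running time.} It suffices to draw a uniform pair $(R,j)$ such that $R$ is an IR covering $F_{t+1}$ and $j$ is an integer with
\[
1\le j\le(2n+1)^{a_t(R)}(2n)^{t-a_t(R)} .
\]
Such pairs have polynomial length and can be recognized in polynomial time with a $\Sigma^P_\ell$ oracle. By~\cite{BGP}, a uniformly distributed witness for a positive instance of an NP-relation can be generated in expected polynomial time with an NP oracle. This result relativizes, which gives the claim.
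\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prefix}]
For an IR $R$, the input $\tp(R)$ is rejected, so it contains at most one atom of pair $i$. Hence one of the two atoms is good. If a good atom is chosen after phase $i$, then at least $B/2$ returned IRs satisfy $\pi_i\subseteq\tp(R)$ and $\pi_{i+1}\not\subseteq\tp(R)$. Since the prefixes are increasing, each IR satisfies this for at most one $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
A \emph{context} of a node $v$ consists of one atom from the pair of each proper ancestor of $v$. The contexts of a leaf are thus its addresses, and the only context of a root is $\emptyset$.

Let $\beta$ be a context of $v$. A sequence $b_1,\ldots,b_N$ of labels \emph{serves} $(v,\beta)$ if there are sets $X_1,\ldots,X_N$ with the following two properties.
\begin{itemize}
\item Each $X_q$ consists of one atom from the pair of each inner node in the subtree rooted at $v$.
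\item For every leaf $i$ of this subtree and every address $\alpha\supseteq\beta$ of $i$, there is a $q$ with $\alpha\subseteq\beta\cup X_q$ and $b_q\notin Z_{i,\alpha}$.
\end{itemize}
Appending labels preserves this property. Draw an infinite sequence of independent uniform labels, and let $N(v,\beta)$ be the length of its shortest initial segment that serves $(v,\beta)$. We show by induction on the height $j$ of $v$ that
\begin{equation}
\label{eq:moment}
\E\,2^{N(v,\beta)}\le\tfrac14\cdot16^{2^j}.
\end{equation}

If $v$ is a leaf $i$, then $N(v,\beta)$ is the position of the first label outside $Z_{i,\beta}$. It is almost surely finite and equals $q$ with probability at most $4^{1-q}$. So $\E\,2^{N(v,\beta)}\le\sum_{q\ge1}2^q4^{1-q}=4$, as required.

Let $v$ be an inner node. For $e\in\{0,1\}$, let $N_e$ be the maximum of $N(u,\beta\cup\{x_v^e\})$ over the at most two children $u$ of $v$. Bounding the maximum of the exponentials by their sum, the induction hypothesis gives $\E\,2^{N_e}\le\frac12\cdot16^{2^{j-1}}$.

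Suppose that one sequence serves $(u,\beta\cup\{x_v^0\})$ for all children $u$, and a second one serves $(u,\beta\cup\{x_v^1\})$ for all children $u$. Then their concatenation serves $(v,\beta)$. Indeed, for a position in the part belonging to $e$, take the union of $\{x_v^e\}$ and the sets which the children provide for this position. This is admissible because the subtrees of different children are disjoint.

Whether $N_0=q$ depends only on the first $q$ labels. Hence the labels after position $N_0$ are again independent and uniform, and independent of $N_0$. We use the first $N_0$ labels as the first sequence and take the second sequence from the remaining ones. This yields
\[
\E\,2^{N(v,\beta)}\le\E\,2^{N_0}\cdot\E\,2^{N_1}\le\tfrac14\cdot16^{2^j},
\]
which proves~\eqref{eq:moment}.

There are at most $m$ roots, all of height $d$. So the maximum $N$ of $N(v,\emptyset)$ over the roots satisfies $\E\,2^N\le m\cdot16^{2^d}$. Hence some sequence $b_1,\ldots,b_N$ with $N\le4\cdot2^d+\log m$ serves all roots. For $1\le q\le N$, let $S_q$ be the union of $L\setminus\{b_q\}$ and the sets $X_q$ of all roots. No $S_q$ includes a block, and every $\alpha\cup Z_{i,\alpha}$ is a subset of some $S_q$.
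\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $m=4\lfloor n/28\rfloor$, so that $n/8\le m\le n/7$. We use integer parameters $0\le d\le m$ and $1\le s\le m$, which are fixed below. The blocks of Section~\ref{sec:info} have at most $2m+2(m+d)+m\le n$ atoms. We fill up $D$ with unused atoms and let $C$ be the block program. For each IR $R$, fix a label $b(R)\in L\setminus\tp(R)$.

\emph{The run.} In phase $i$ we process the $2^d$ addresses $\alpha$ of $i$ one after another. Let $\mathcal R_{i,\alpha}$ denote the current set of returned IRs $R$ with $\pi_i\cup\alpha\subseteq\tp(R)$. As long as $|\mathcal R_{i,\alpha}|<s$, we present to the handler the input
\[
F=\pi_i\cup\alpha\cup\{b(R)\mid R\in\mathcal R_{i,\alpha}\}.
\]
This input has fewer than $m$ labels and includes no pair, so it is rejected. No earlier IR $R$ covers it, because either $\pi_i\cup\alpha\not\subseteq\tp(R)$ or $b(R)\in F\setminus\tp(R)$. The answer of the handler covers $F$ and is therefore a new member of $\mathcal R_{i,\alpha}$. Thus at most $s$ inputs are presented for $(i,\alpha)$.

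The label sets of these inputs are increasing. Let $Z_{i,\alpha}$ be the last of them, or $\emptyset$ if there is none. Then $|Z_{i,\alpha}|\le s-1$. After the last address we extend the prefix by a good atom.

Let $G$ be the listing program for the at most $m2^ds$ presented inputs. The handler is deterministic and does not see $G$, so we have described a run on the inconsistent program $(G,C,D)$. The union of two different addresses of one phase includes a pair. Hence the sets $\mathcal R_{i,\alpha}$ of one phase are disjoint, and $|\mathcal L_i|\ge2^ds$. By Lemma~\ref{lem:prefix}, the length of the run is
\[
T\ge m\,2^ds/2 .
\]

(i) Take $s=m/4$ and $d=\lfloor\log(k/8)\rfloor$. Since $8\le k\le2^{n/8}$, we have $0\le d\le m$. Lemma~\ref{lem:cover} provides at most $4\cdot2^d+\log m\le k/2+k/2=k$ sets $S_q$. The cubes $\dn(\pi_m\cup S_q)$ are IRs and cover all presented inputs, so $\opt\le k$. As $2^d>k/16$, we get $T\ge km^2/128\ge2^{-13}kn^2$.

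(ii) Take $d=0$ and $s=\lceil m^{1-1/k}\rceil$. The only address is $\emptyset$, and $|Z_{i,\emptyset}|<m^{1-1/k}$. The probability that $k$ independent uniform labels all lie in $Z_{i,\emptyset}$ is less than $1/m$. Hence there are labels $b_1,\ldots,b_k$ such that each $Z_{i,\emptyset}$ misses one of them. The IRs $\dn(\pi_m\cup(L\setminus\{b_q\}))$ show that $\opt\le k$. Finally, $T\ge m^{2-1/k}/2\ge2^{-7}n^{2-1/k}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hull}]
Each conflict causes $O(n^{k-1})$ tests for being an IR, and each test is one oracle call. This gives the running time.

For the cost we may assume $n\ge k$, since otherwise the bound exceeds $2^n$, and also $\opt\ge1$. List an optimal cover as $Q_1,\ldots,Q_k$, repeating members if necessary. We claim that each member of $X_j$ is covered by $Q_i$ for at least $j$ indices $i$. We use induction over the insertions, where the case $j=1$ is clear.

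Suppose that $F$ has just been added to $X_j$ and is covered for exactly $j$ indices. For each of the other $k-j$ indices $i$, choose an atom in $(Q_i^+\setminus F)\cup(Q_i^-\cap F)$. Extend the chosen atoms to a set of exactly $k-j$ atoms, and let $E$ be the cube that fixes them to their values in $F$.

An input covered by $E$ is covered by none of these $k-j$ cubes $Q_i$. By the induction hypothesis, each member of $X_j$ covered by $E$ is therefore covered by all of the remaining $j\ge1$ cubes. The hull of these members is thus an IR, and the handler stops at stage $j$. Consequently, $F$ is added to $X_{j+1}$ only if it is covered for at least $j+1$ indices, which proves the claim. The same argument shows that the handler stops at stage $k$ at the latest.

Every returned IR is thus the hull belonging to some cube $E$ with at most $k-1$ atoms, and the size of $E$ determines $j$. There are at most $(2n+1)^{k-1}$ such cubes. As $X_j$ grows, the hull for $E$ can only lose atoms, so it takes at most $n+1$ values. No IR is returned twice in a run, and the bound follows.
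\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
Choose $V_1,\ldots,V_m$ independently and uniformly. Let $\mathcal P$ be the vector space of functions $\FF^{r\times g}\to\FF$ given by polynomials of degree at most $r$ in the matrix entries. Its dimension is $\Delta\le(rg+1)^r$.

For $Z\subseteq\{1,\ldots,m\}$, let $J_Z$ be the subspace of those members of $\mathcal P$ that vanish on all $V_i$ with $i\in Z$. Let $W_Z$ be the set of common zeros of $J_Z$, and let $f_Z$ be the real-valued indicator function of $W_Z$. Gaussian elimination yields a basis of $J_Z$, so $f_Z$ can be evaluated in polynomial time.

\emph{The sets $W_Z$ are dense.} The space $\mathcal P$ has at most $2^{\Delta^2}$ subspaces. Suppose the common zeros of a fixed subspace have density below $1/(2m)$. Then they include $V_i$ for at least $\theta$ indices $i$ with probability at most $m^\theta(2m)^{-\theta}=2^{-\theta}$. Since $\theta\ge\Delta^2+4$, a union bound shows that with probability at least $15/16$,
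\begin{equation}
\label{eq:dense}
W_Z\text{ has density at least }1/(2m)\text{ for all }Z\text{ with }|Z|\ge\theta .
\end{equation}

\emph{Each $y$ gives a large Fourier coefficient.} Assume~\eqref{eq:dense}, let $|Z|\ge\theta$, and let $V_iy\ne c$ for all $i\in Z$. The function
\[
V\mapsto\prod_{j=1}^r\big((Vy)_j+c_j+1\big)
\]
belongs to $\mathcal P$ and equals $1$ exactly if $Vy=c$. It therefore lies in $J_Z$, and $Vy\ne c$ holds for all $V\in W_Z$.

Write $\widehat f(A)=\E_V\,f(V)(-1)^{\langle A,V\rangle}$, where $V$ is uniform and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. The indicator of $Vy=c$ equals $2^{-r}\sum_{\lambda\in\FF^r}(-1)^{\lambda\cdot(Vy+c)}$, and $\lambda\cdot Vy=\langle\lambda y^\top,V\rangle$. Multiplying by $f_Z(V)$ and averaging gives
\[
0=\sum_{\lambda\in\FF^r}(-1)^{\lambda\cdot c}\,\widehat{f_Z}(\lambda y^\top).
\]
The term for $\lambda=0$ is the density of $W_Z$. Hence some $\lambda\ne0$ satisfies $|\widehat{f_Z}(\lambda y^\top)|\ge\tau$, where $\tau=1/(2^{r+1}m)$. The vector $y$ is a row of this matrix $\lambda y^\top$.

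\emph{The circuit.} The Goldreich--Levin algorithm~\cite{GoLe,KM} receives $\tau$ and oracle access to a function $f\colon\FF^N\to\{0,1\}$. It runs in time polynomial in $N$ and $1/\tau$, and with probability at least $1/2$ it outputs a list containing every $A$ with $|\widehat f(A)|\ge\tau$.

Draw $m+4$ independent random strings for this algorithm once and for all. The circuit $\Lambda$ runs the algorithm on $f_Z$ with each of these strings and outputs all rows of all matrices found. For a fixed $Z$, all runs fail with probability at most $2^{-m-4}$. So with probability at least $15/16$, some run succeeds for every $Z$. Together with~\eqref{eq:dense}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
We use the handler to decide the $\Sigma^P_{\ell+1}$-complete problem whether a sentence $\Psi=\exists y\in\FF^g\ \psi(y)$ is true, where $\psi$ is a quantified Boolean formula with a $\Pi_\ell$ prefix. By adding dummy variables we may assume that $g$ exceeds any given constant.

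Let $r=\lceil\log k\rceil$ and fix distinct $c_1,\ldots,c_k\in\FF^r$. Let $\theta$ be as in Lemma~\ref{lem:decode} and $m=\theta^{\lceil2k/\varepsilon\rceil}$. Then $m$ is polynomial in $g$, we have $k<\theta\le m$, and $\theta^{k-1}\le m^{\varepsilon/2}$. Construct $V_1,\ldots,V_m$ and $\Lambda$ as in the lemma.

\emph{The checking unit.} Let $D$ consist of atoms $z_1,\ldots,z_m$ and $m$ prefix pairs, so $n=3m$. For an input $F$ let $Z(F)=\{i\mid z_i\in F\}$. Let $C$ accept $F$ iff
\begin{itemize}
\item $F$ includes a prefix pair, or
\item $|Z(F)|\ge\theta$ and $\neg\psi(y)$ holds for all $y\in\Lambda(Z(F))$.
\end{itemize}
The list has polynomial length. After renaming the bound variables in the copies of $\neg\psi$ and merging their prefixes, the condition has the form required by Fact~\ref{fact:encoding}. Thus an ordinary program $C$ of level $\ell$ can be constructed in polynomial time.

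\emph{The run for (i).} Choose the prefixes $\pi_0\subseteq\dots\subseteq\pi_m$ in advance, taking each new atom uniformly at random from its pair. Let $\mathcal Y$ be the family of all $(k-1)$-element subsets of $\{z_1,\ldots,z_m\}$. Let $G$ be the listing program for the inputs $\pi_i\cup Y$ with $0\le i<m$ and $Y\in\mathcal Y$. All of them are rejected, because $k-1<\theta$.

In phase $i$ we go through the candidates $\pi_i\cup Y$ and present each one that is not yet covered. The resulting run has length $T\le m^k$. It can thus be simulated in expected polynomial time with a $\Sigma^P_\ell$ oracle.

\emph{Case 1: $\Psi$ is true.} Let $\psi(y)$ hold, and assume the conclusion of Lemma~\ref{lem:decode}. For $1\le j\le k$ put
\[
S_j=\pi_m\cup\{z_i\mid V_iy\ne c_j\}.
\]
A subset $F$ of $S_j$ includes no prefix pair, and either $|Z(F)|<\theta$ or $y\in\Lambda(Z(F))$. So $F$ is rejected, and $\dn S_j$ is an IR. For $Y\in\mathcal Y$, the at most $k-1$ values $V_iy$ with $z_i\in Y$ miss some $c_j$, and then $Y\subseteq S_j$. Hence $\opt\le k$. By the assumption on the handler, $T=O(m^{k-\varepsilon})$ with overall probability at least $1-1/8-1/4=5/8$.

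\emph{Case 2: $\Psi$ is false.} Now every rejected input $F$ has $|Z(F)|<\theta$. So for each IR $R$, the set $\tp(R)$ includes at most $\binom\theta{k-1}$ members of $\mathcal Y$. All inputs $\pi_i\cup Y$ are covered at the end of phase $i$, and thus
\begin{equation}
\label{eq:live}
|\mathcal L_i|\ge\binom m{k-1}\Big/\binom\theta{k-1}\ge(m/\theta)^{k-1}\ge m^{k-1-\varepsilon/2}.
\end{equation}

The handler does not see $G$, so the run up to the end of phase $i$ is independent of the atom chosen from pair $i$. Given that part of the run and the earlier choices, this atom is good with probability at least $1/2$. The number of good choices therefore dominates a binomial variable with parameters $m$ and $1/2$, and it is at least $m/4$ with probability at least $1-e^{-m/8}$. In that event, Lemma~\ref{lem:prefix} gives $T\ge m^{k-\varepsilon/2}/8$.

For large $g$, testing whether $T<m^{k-\varepsilon/2}/8$ thus decides $\Psi$ with error at most $3/8$. Cutting off the simulation at a hundred times the bound on its expected running time adds at most $1/100$ to the error. Hence $\Sigma^P_{\ell+1}\subseteq\mathrm{BPP}^{\Sigma^P_\ell}$.

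\emph{The run for (ii).} Let $G$ be the listing program for $\mathcal Y$, give it to the handler, and perform only phase $0$. If $\Psi$ is true, the argument of Case~1 gives $T=O(m^{k-1-\varepsilon})$ with probability at least $5/8$. If $\Psi$ is false, then $T\ge m^{k-1-\varepsilon/2}$ by~\eqref{eq:live}, which does not depend on what the handler sees. We obtain the same inclusion.

Finally, $\mathrm{BPP}^{\Sigma^P_\ell}\subseteq\mathrm P^{\Sigma^P_\ell}/\mathrm{poly}$. The Karp--Lipton theorem~\cite{KL} states that the polynomial hierarchy collapses to its second level if $\mathrm{NP}\subseteq\mathrm P/\mathrm{poly}$, and it holds relative to every oracle. Applied relative to a $\Sigma^P_\ell$-complete set, it shows that the hierarchy collapses to $\Sigma^P_{\ell+2}$.
\end{proof}

\end{document}
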